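# Finite Order of Optimal Decentralized Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time $\mathcal H_2$ synthesis over linear time-invariant controllers confined to a subspace $S$, under the standard rank assumptions. The controlled system $G$ is rational, strictly causal, and possibly unstable. Quadratic invariance decides whether such a problem is convex. We ask whether its solution has finite order. To the pair $(G,S)$ we attach an integer, its *degree*, which counts the solutions of a generic matrix equation. If the degree is one, every exponentially stabilizing optimal controller has finite order. If it is larger, then arbitrarily near any cost and noise model there is an open set of models for which controllers of order $\nu$ miss the optimal cost by at least $c^{\nu+1}$, for some $c>0$. For sparsity constraints with arbitrary finite link delays, the exponential stability proviso is unnecessary and the classification is explicit. The optimal controller has finite order for all cost and noise models if and only if $(G,S)$ is a cascade of quadratically invariant blocks and nested blocks.

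## I. Introduction

This paper asks when an optimal decentralized controller can be built with finitely many states. In centralized $\mathcal H_2$ control it always can. Under an information constraint it sometimes cannot, and then no state-space solution exists.

Consider a rational discrete-time plant in feedback with a linear time-invariant (LTI) controller,
$$
\begin{bmatrix}z\\ y\end{bmatrix}=\begin{bmatrix}P_{11}&P_{12}\\ P_{21}&G\end{bmatrix}\begin{bmatrix}w\\ u\end{bmatrix},\qquad u=Ky .
$$
The block $G$ is the system being controlled. The other three blocks model the cost and the noise. The impulse response of $K$ must take values in a subspace $S$ of matrices, and among such stabilizing controllers we minimize
$$
J(K)=\bigl\|P_{11}+P_{12}QP_{21}\bigr\|_2^2,\qquad Q=K(I-GK)^{-1}. \tag{1}
$$

Lessard and Lall [1] proved that the set of parameters $Q$ is convex only when $S$ is quadratically invariant (QI) under $G$. Convexity is thus a property of the pair $(G,S)$. We show that finite order, for all cost and noise models, is governed by a weaker algebraic property of the same pair. Let $\Pi$ be the orthogonal projection onto $S$. Let $\delta(G,S)$ be the number of complex solutions $K$ in $S$ of
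$$
\Pi\bigl(W_1K(I-G(\lambda)K)^{-1}W_2\bigr)=Z \tag{2}
$$
for generic $\lambda,W_1,W_2,Z$. Under the standing assumptions of Section II, we prove the following.

1. If $\delta=1$, every exponentially stabilizing optimal controller has finite order (Theorem 6).
2. If $\delta\ge2$, then every plant has an open set of arbitrarily small finite impulse response perturbations of $P_{11},P_{12},P_{21}$ for which no finite-order controller is optimal. Coming within $\eta$ of the optimal cost then takes $\Omega(\log(1/\eta))$ states (Theorem 7). This rate is attained for stable $G$ without delay constraints (Corollary 8).
3. For sparsity constraints, optimal controllers have finite order for all cost and noise models if and only if $\delta=1$. This holds exactly for cascades of QI blocks and nested blocks, and it can be tested on a directed graph. Finite delays on the links do not change the answer (Theorem 10).

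Optimality is always among LTI controllers. Section II sets up the problem, Section III contains the results and proofs, Section IV gives examples, and Section V lists what remains open.

### A. Prior work

Nonlinear controllers can outperform linear ones under information constraints [2], though not when the information is partially nested [3]. Within the linear class, Whittle and Rudge [4] gave a two-controller example whose optimal solution is infinite-dimensional.

Most positive results concern QI problems. Rotkowitz and Lall [5] showed that these are convex, and that vectorization turns QI sparsity constraints into a centralized problem, which has a rational solution. State-space solutions are known for state feedback over posets [6], for two players [7], for chains [8], and for QI delay patterns [9]. Mahajan and Nayyar [10] went beyond quadratic invariance. They found finite-dimensional sufficient statistics for finite-horizon problems with partial history sharing, including strongly connected networks with delays. These works give sufficient conditions or single counterexamples. We give a necessary and sufficient condition for each fixed $G$.

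Several ideas used below come from elsewhere. Shin and Lall [11] treated the achievable closed-loop maps as an algebraic variety. Lemma 13 adapts the common information argument of [10], and its order bound extends the state counts of [7], [8]. Theorem 6 is a reflection argument of the kind used in several complex variables [12]. The principle that very fast rational approximation excludes branching is due to Gonchar [13]. The splitting of a pattern into strong components is a version of Tyshkevich's decomposition [14].

## II. Preliminaries

Transfer functions are power series in the delay $\lambda$ with real matrix coefficients. A rational one is *stable* if it has no poles in $|\lambda|\le1$, and its *order* is its McMillan degree. We write $F^*(\lambda)=F(1/\lambda)^{\mathsf T}$, and $|\cdot|$ for the Frobenius norm. For a function on the unit circle, $[F]_{\ge t}$ and $[F]_{<t}$ retain the Fourier coefficients with the indicated indices, and $[F]_+=[F]_{\ge0}$. A set used as a subscript selects rows, and a second set selects columns. We extend $\Pi$ linearly to complex matrices, with range $S_{\mathbb C}$.

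### Controllers and plants

Fix a rational $n_y\times n_u$ matrix $G$ with $G(0)=0$, and a subspace $S\subseteq\mathbb R^{n_u\times n_y}$. Also fix $d\ge1$ and a closed set $S_0\subseteq S^d$. Call $K=\sum_tK_t\lambda^t$ *structured* if every $K_t$ lies in $S$ and $(K_0,\dots,K_{d-1})\in S_0$. The set $S_0$ can encode finite delays or strict causality. The choice $S_0=S^d$ imposes nothing.

Take a stable doubly coprime factorization [15], [16],
$$
G=NM^{-1}=\tilde M^{-1}\tilde N,\qquad
\begin{bmatrix}\tilde X&-\tilde Y\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&Y\\N&X\end{bmatrix}=I .
$$
Each $K$ equals $(Y+MR)(X+NR)^{-1}$ for a unique power series $R$, and
$$
Q=(Y+MR)\tilde M,\quad I+GQ=(X+NR)\tilde M,\quad I+QG=M(\tilde X+R\tilde N).
$$
Any two controllers satisfy
$$
K'-K=(I-KG)(Q'-Q)(I-GK')=(I-K'G)(Q'-Q)(I-GK). \tag{3}
$$

**Definition 1.** A structured $K$ is ***admissible*** if $R\in\mathcal H_2$. It is ***exponentially stabilizing*** if $R$ is holomorphic near the closed unit disc.

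A structured rational controller is admissible exactly when it is internally stabilizing. *We assume throughout that an admissible controller exists.*

**Definition 2.** A causal rational plant $P$ with $P_{22}=G$ is ***regular*** if it is stabilizable and, on the unit circle, $T_2=P_{12}M$ has full column rank and $T_3=\tilde MP_{21}$ has full row rank.

These are the usual $\mathcal H_2$ assumptions [15]. Regular plants exist for every $G$: add noise to each input and output, and penalize both. The closed-loop maps
$$
\begin{aligned}
T&=P_{11}+P_{12}QP_{21}=T_1+T_2RT_3, & H&=P_{12}(I+QG)=T_2(\tilde X+R\tilde N),\\
U&=QP_{21}=(Y+MR)T_3, & F&=(I+GQ)P_{21}=(X+NR)T_3
\end{aligned}
$$
are affine in $R$, with stable rational coefficients.

### Optimality

Let $J_{\rm opt}$ be the infimum of (1) over admissible controllers.

**Lemma 3.** *Every regular plant has an optimal admissible controller.*

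**Proof.** By regularity, a minimizing sequence of parameters $R$ is bounded in $\mathcal H_2$. Take a weak limit. Each $K_t$ is a polynomial in finitely many coefficients of $R$, so the limit is structured. The cost is weakly lower semicontinuous. ∎

For admissible $K$, put
$$
\Lambda=\Pi(H^*TF^*),
$$
and let $\varphi$ be the scalar outer function with $\varphi(0)>0$ and $|\varphi|=(1+|R|^2)^{-2}$ on the circle. If $R$ is rational, so is $\varphi$, by spectral factorization.

**Lemma 4.** *Suppose $P$ is regular and $J(K)\le J_{\rm opt}+\eta$ with $0\le\eta\le1$. Then every Fourier coefficient of $\varphi^*\Lambda$ of index at least $d$ has norm at most $C\sqrt\eta$, where $C$ depends only on $P$. If $R$ is bounded and $K$ is optimal, then $[\Lambda]_{\ge d}=0$.*

**Proof.** Let $\Delta=\epsilon\varphi\lambda^tD$, where $t\ge d$, $D\in S$ and $|D|=1$. Put $G_c=G(I+QG)=N(\tilde X+R\tilde N)$. The structured controller $K'=K+\Delta$ has
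$$
R'-R=(\tilde X+R\tilde N)\Delta(I-G_c\Delta)^{-1}(X+NR),\qquad T'-T=H\Delta(I-G_c\Delta)^{-1}F .
$$
Each factor that is affine in $R$ is bounded on the circle by a constant times $(1+|R|^2)^{1/2}$. So there is $\epsilon_0>0$, independent of $K,t,D$, such that $K'$ is admissible for $|\epsilon|\le\epsilon_0$ and
$$
-\eta\le J(K')-J(K)\le2\epsilon\langle\varphi^*\Lambda,\lambda^tD\rangle+C\epsilon^2 .
$$
Take $\epsilon=\pm\epsilon_0\sqrt\eta$, or let $\epsilon\to0$ if $\eta=0$. For bounded $R$ the same argument works with $\varphi$ replaced by $1$. ∎

Expanding $T$ in the definition of $\Lambda$ shows that $K(\lambda)$ solves (2) with
$$
W_1=H^*P_{12},\qquad W_2=P_{21}F^*,\qquad Z=\Lambda-\Pi(H^*P_{11}F^*). \tag{4}
$$
At an optimum these data extend to the exterior of the unit disc. This is the link between (2) and the order of $K$.

### Quadratic invariance

The subspace $S$ is QI under $G$ if $KG(\lambda)K\in S_{\mathbb C}$ for all $K\in S$ and all $\lambda$ that are not poles of $G$. In that case $K$ takes values in $S$ if and only if $Q$ does [5].

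A *sparsity pattern* is a subspace spanned by matrix units $e_ie_j^{\mathsf T}$. The corresponding pairs $(i,j)$ are its *links*, and we say that actuator $i$ *sees* sensor $j$. A pattern is QI under $G$ exactly when the following holds [5]:
$$
(r,j)\text{ and }(i,c)\text{ are links, and }G_{ji}\ne0\quad\Longrightarrow\quad(r,c)\text{ is a link}. \tag{5}
$$

## III. Main results

Let $\mathcal P$ be the complex vector space of tuples $(\lambda,W_1,W_2,Z)$, with $W_1,W_2$ square and $Z\in S_{\mathbb C}$. Let $\mathcal X$ be the irreducible variety of tuples $(\lambda,W_1,W_2,K)$ with $K\in S_{\mathbb C}$, $G(\lambda)$ finite, and $I-G(\lambda)K$ invertible. Equation (2) defines a map $\pi:\mathcal X\to\mathcal P$. Call a solution of (2) *nonsingular* if the derivative with respect to $K$ is invertible there. The solution $K=0$ is nonsingular when $W_1$ and $W_2$ are identities, so $\pi$ is dominant and generically finite.

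**Definition 5.** The ***degree*** $\delta(G,S)$ is the number of points in a generic fiber of $\pi$.

We use three standard facts about such maps.

- Outside a proper algebraic subset $\Sigma\subset\mathcal P$, the map $\pi$ is an unramified covering with $\delta$ sheets.
- If $\delta=1$, then $\pi$ has a rational inverse.
- We have $\delta\ge2$ if and only if (2) has two distinct nonsingular solutions for some data.

If $S$ is QI under $G$, then (2) is a linear equation for $Q\in S_{\mathbb C}$, and so $\delta=1$.

### A. Subspace results

**Theorem 6.** *Suppose $\delta(G,S)=1$ and $P$ is regular. Then every exponentially stabilizing optimal controller has finite order.*

**Proof.** Such a $K$ is meromorphic near the closed unit disc. By Lemma 4, $[\Lambda]_{\ge d}=0$. The data (4) are therefore meromorphic on $\{|\lambda|>1-\epsilon\}\cup\{\infty\}$ for some $\epsilon>0$.

Choose $\lambda_0$ on the unit circle at which $P$ and $K$ are finite, $H$ has full column rank, and $F$ has full row rank. Only finitely many points are excluded. At $K(\lambda_0)$, the derivative of the left side of (2) is
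$$
\Delta\mapsto\Pi(H^*H\,\Delta\,FF^*),
$$
which is positive definite on $S_{\mathbb C}$. So $\pi$ has a holomorphic local inverse there. It agrees with the rational inverse, whose denominators in lowest terms therefore do not vanish at that point.

Substituting (4) into the rational inverse gives a meromorphic function on $\{|\lambda|>1-\epsilon\}\cup\{\infty\}$ that equals $K$ near $\lambda_0$. Thus $K$ is meromorphic on the Riemann sphere, and hence rational. ∎

When $\delta\ge2$, the solutions of (2) are permuted as the data travel around loops. We use this to obstruct rationality. A *perturbation* $E=(E_{11},E_{12},E_{21})$ is added to the corresponding blocks of $P$ and leaves $G$ unchanged. Its size is
$$
\|E\|=\|E_{11}\|_2+\|E_{12}\|_\infty+\|E_{21}\|_\infty .
$$
Small polynomial perturbations preserve regularity.

**Theorem 7.** *Suppose $\delta(G,S)\ge2$, $P$ is regular, and $\epsilon>0$. For some $m$ there is a nonempty open set of real polynomial perturbations of degree at most $m$, all of size less than $\epsilon$, with the following property. For each $E$ in this set, $P+E$ is regular, and there is $c>0$ such that for the plant $P+E$,*
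$$
J(K)\ge J_{\rm opt}+c^{\,\nu+1}
$$
*for every admissible $K$ of finite order $\nu$. In particular, no finite-order controller is optimal.*

**Proof.** *Step 1: localizing the optimum.* Let $K_\star$ be optimal for $P$, with parameter $R_\star$ and closed-loop map $T_\star$. Fix a small $\theta>0$, and obtain $P^\circ$ by subtracting $\theta T_\star$ from $P_{11}$. This auxiliary plant need not be rational. Expanding its cost $J^\circ=\|T-\theta T_\star\|_2^2$ gives
$$
J^\circ(K)-J^\circ(K_\star)=(1-\theta)\bigl(J(K)-J(K_\star)\bigr)+\theta\|T_2(R-R_\star)T_3\|_2^2 . \tag{6}
$$

Suppose $\|P'-P^\circ\|<\kappa$, and $K$ is within $\kappa$ of the optimal cost for $P'$. For small $\kappa$, regularity bounds $\|R\|_2$, and on bounded sets the two costs differ by $O(\kappa)$. By (6), $\|R-R_\star\|_2^2=O(\kappa)$.

As $\kappa\to0$, the functions $H,F,T$ and $\log\varphi$ of the pair $(P',K)$ therefore converge in $\mathcal H_2$ to those of $(P^\circ,K_\star)$. The pointwise linear maps $\varphi^*\Pi(H^*\cdot F^*)$ are uniformly bounded and converge in measure, so $\varphi^*\Lambda$ converges in $L_2$. Define
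$$
\Lambda^-=[\varphi^*\Lambda]_{<d}\,/\,\varphi^* .
$$
Then $H^*$, $F^*$, $\Lambda^-$ and $1/\varphi^*$ converge locally uniformly on $1<|\lambda|<\infty$, uniformly over the choice of $(P',K)$. Denote the first three limits by $H_\star^*$, $F_\star^*$ and $\Lambda_\star^-$.

*Step 2: a loop with no closed lift.* Choose a real $p>1$ such that $P(p)$ is finite, $H_\star^*(p)$ has full row rank, $F_\star^*(p)$ has full column rank, and $\Sigma$ does not contain the slice $\lambda=p$. Only countably many values are excluded.

The slice $\lambda=p$ of $\mathcal X$ is irreducible. By Bertini's theorem [17, Thm. 3.3.1], the preimage under $\pi$ of a generic affine line in the corresponding slice of $\mathcal P$ is irreducible. Real lines are Zariski dense, so we may choose such a line $\ell(s)=(W_1,W_2,Z)(s)$ with real coefficients.

The covering over this line, with $\Sigma$ removed, is connected. Its monodromy group thus acts transitively on $\delta\ge2$ sheets. Such a group has an element without fixed points, since the average number of fixed points is one and the identity has more. Hence there is a loop $\gamma$ in the $s$-plane with no closed lift. We take $\gamma$ to be a polygon with horizontal and vertical sides.

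For small $\rho>0$, put $\gamma_\rho=p+\rho\gamma$ and
$$
(W_1^\sharp,W_2^\sharp,Z^\sharp)(\lambda)=\ell\bigl((\lambda-p)/\rho\bigr).
$$
The loop
$$
\bigl(\lambda,W_1^\sharp(\lambda),W_2^\sharp(\lambda),Z^\sharp(\lambda)\bigr),\qquad\lambda\in\gamma_\rho, \tag{7}
$$
is freely homotopic in $\mathcal P\setminus\Sigma$ to the previous one. So there is $\sigma>0$ such that *no loop within uniform distance $\sigma$ of (7) has a closed lift.*

*Step 3: choosing the plant.* Let $\mathbb D$ be a closed disc centered at $p$ with $\gamma_\rho$ in its interior. Take $\rho$ and $\mathbb D$ small enough that $\mathbb D$ lies in $|\lambda|>1$ and contains no pole of $P$. We may also assume that near $\mathbb D$ there are holomorphic matrices $H^\dagger,F^\dagger$, real on the real axis, with $H_\star^*H^\dagger=I$ and $F^\dagger F_\star^*=I$. Define there
$$
P_{12}^\sharp=H^\dagger W_1^\sharp,\qquad P_{21}^\sharp=W_2^\sharp F^\dagger,\qquad P_{11}^\sharp=H^\dagger(\Lambda_\star^--Z^\sharp)F^\dagger .
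$$

Approximate $\theta T_\star$ in $\mathcal H_2$ by a polynomial, and apply Runge's theorem to the union of $\mathbb D$ and the closed unit disc. For each $\kappa>0$ this gives a polynomial perturbation $E$ with
$$
\|P+E-P^\circ\|<\kappa,\qquad\sup_{\mathbb D}|P+E-P^\sharp|<\kappa . \tag{8}
$$
By symmetry $E$ can be taken real. Conditions (8) are open in the coefficients of $E$, and they imply $\|E\|<\epsilon$ when $\theta$ and $\kappa$ are small.

Put $P'=P+E$. By Step 1 we can fix $\kappa\le1$ so small that the following holds. For every $K$ within $\kappa$ of optimal for $P'$, the triple
$$
\bigl(H^*P'_{12},\ \ P'_{21}F^*,\ \ \Lambda^--\Pi(H^*P'_{11}F^*)\bigr) \tag{9}
$$
is within $\sigma/3$ of $(W_1^\sharp,W_2^\sharp,Z^\sharp)$ on $\mathbb D$.

*Step 4: the lower bound.* Let $K$ be admissible of order $\nu$, with cost $J_{\rm opt}+\eta$ for $P'$. We may assume $\eta\le\kappa$. Constants below do not depend on $K$.

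The function $g=[\varphi^*\Lambda]_{\ge d}$ is rational, and its entries have degree at most $k=O(\nu+1)$. By Lemma 4, $|g|\le C\sqrt\eta$ on $|\lambda|\le\frac12$. We claim that for every $r>0$ there is $C_r$ such that
$$
|g/\varphi^*|\le C_r^{\,\nu+1}\sqrt\eta \tag{10}
$$
on $\mathbb D$, outside a union of discs of total radius at most $r$.

To see this, suppose $\mathbb D\subset\{|\lambda|\le L\}$. Write an entry of $g$ as $a/b$, where $b$ is a product of factors $\lambda-\zeta$ with $|\zeta|\le2L$ and factors $1-\lambda/\zeta$ with $|\zeta|>2L$. Then $|a|\le C(3L)^k\sqrt\eta$ on $|\lambda|\le\frac12$. The maximum principle gives $|a|\le C(6L^2)^k\sqrt\eta$ on $\mathbb D$. Factors of $b$ of the second kind have modulus at least $\frac12$ on $\mathbb D$. By Cartan's lemma [18], a monic polynomial of degree $l$ has modulus at least $(r'/2e)^l$ outside discs of total radius $r'$. Applying this to each entry, and recalling that $1/\varphi^*$ is uniformly bounded on $\mathbb D$, proves (10).

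The exceptional discs project onto each coordinate axis in a set of measure at most $2r$. Fix $r$ small enough. Then some translate of the polygon $\gamma_\rho$ stays in $\mathbb D$, avoids these discs, and changes (7) by less than $\sigma/3$. It can also avoid the finitely many points where $K$ or $(I-GK)^{-1}$ has a pole.

All functions in (4) are now rational, so $K(\lambda)$ solves (2) with data (4) along this translate. That is a closed lift. The data (4) differ from (9) only by the term $g/\varphi^*$ in the last component. By Step 2 we must have $C_r^{\,\nu+1}\sqrt\eta\ge\sigma/3$, which gives the bound. ∎

For stable $G$, the two theorems combine into an equivalence, and the exponential rate is attained.

**Corollary 8.** *Suppose $G$ is stable and $S_0=S^d$. The following are equivalent.*

*(i) $\delta(G,S)=1$.*

*(ii) For every regular plant, every exponentially stabilizing optimal controller has finite order.*

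*If they fail, there is a regular plant whose optimal controller is unique and exponentially stabilizing, and for which the least order that achieves cost $J_{\rm opt}+\eta$ is $\Theta(\log(1/\eta))$ as $\eta\to0$.*

**Proof.** By Theorem 6 it suffices to prove the last sentence when $\delta\ge2$. Since $G$ is stable, we may take $R=Q$. Choose $1<r<r'$ with $G$ holomorphic on $|\lambda|\le r'$, and work in the Banach algebra with norm $\sum_t|F_t|r^{|t|}$.

The map $(P_{11},P_{12},P_{21},K)\mapsto[\Lambda]_+$ is smooth near $(0,I,I,0)$. It vanishes there, and its derivative with respect to $K$ is the identity. By the implicit function theorem, every plant near $(0,I,I)$ has a small structured $K$ in this algebra with $[\Lambda]_+=0$.

This $K$ is the unique optimum. Indeed, let $K'$ be admissible and put
$$
\Delta=(I+QG)^{-1}(Q'-Q)(I+GQ)^{-1}\in\mathcal H_2 .
$$
By (3), $\Delta(I+G_c\Delta)^{-1}=K'-K$, which lies in $S_{\mathbb C}$ almost everywhere on the circle. It follows that
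$$
|\Delta-\Pi\Delta|\le2|G_c||\Delta|^2 .
$$
This comes from the Neumann series where $|G_c||\Delta|\le\frac12$, and it is trivial elsewhere. Since $T$ is uniformly small and $H,F$ are close to $I$,
$$
J(K')-J(K)=2\langle H^*TF^*,\Delta-\Pi\Delta\rangle+\|H\Delta F\|_2^2\ge\tfrac12\|\Delta\|_2^2 .
$$

Now run the proof of Theorem 7 at the plant $(0,I,I)$, where $T_\star=0$. Place $\mathbb D$ outside $|\lambda|\le r'$, and use this larger disc in Runge's theorem. The perturbation is then small in the algebra, so the previous paragraphs apply to it. Theorem 7 gives the lower bound on the order. Truncating $K$ after $t$ terms gives order at most $tn_y$ and excess cost $O(r^{-t})$, which is the upper bound. ∎

### B. Sparsity results

From now on $S$ is a sparsity pattern. It is *nested* if the sets of sensors seen by the actuators are totally ordered by inclusion. This notion does not involve $G$.

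**Definition 9.** The pair $(G,S)$ is a ***cascade*** if the sensors and actuators can be partitioned into ordered groups so that

- $G$ is block lower triangular;
- $S$ is block lower triangular, and every entry below the block diagonal is a link;
- each diagonal block $S_{kk}$ is either nested or QI under $G_{kk}$.

A group may lack sensors or lack actuators.

Let $\mathcal D(S)$ be the directed graph on the sensors and actuators that has an arc $j\to i$ if actuator $i$ sees sensor $j$, and an arc $i\to j$ if it does not. By (5), $S$ is QI under $G$ exactly when there is no walk of length three from $j$ to $i$ whenever $G_{ji}\ne0$.

**Theorem 10.** *Suppose $S$ is a sparsity pattern. The following are equivalent.*

*(i) $\delta(G,S)=1$.*

*(ii) Whenever $G_{ji}\ne0$, the graph $\mathcal D(S)$ has either no walk of length three from $j$ to $i$, or only finitely many walks from $j$ to $i$.*

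*(iii) $(G,S)$ is a cascade.*

*(iv) For every regular plant, every optimal controller has finite order.*

*(v) For every regular plant, some optimal controller has finite order.*

Conditions (i)–(iii) do not involve $S_0$, and (ii) can be checked in polynomial time by computing strong components. The proof uses four lemmas. The first identifies the minimal obstructions.

**Lemma 11.** *Suppose $G_{ji}\ne0$. Suppose that, after reordering, a subpattern of $S$ containing row $i$ and column $j$ is one of*
$$
\text{(a)}\begin{bmatrix}*&0\\0&*\end{bmatrix}\quad
\text{(b)}\begin{bmatrix}*&0&*\\ *&*&0\end{bmatrix}\quad
\text{(c)}\begin{bmatrix}*&0&0\\ *&*&0\\0&0&*\end{bmatrix}\quad
\text{(d)}\begin{bmatrix}*&0&*\\0&*&*\\ *&*&*\end{bmatrix},
$$
*where $(i,j)$ is position $(2,1)$ in (a)–(c) and position $(3,3)$ in (d). Then $\delta(G,S)\ge2$.*

**Proof.** *Reduction to one entry of $G$.* For invertible diagonal $D_1,D_2$, the substitution $K\mapsto D_1KD_2$ preserves $S$. In (2) it replaces $G(\lambda)$ by $D_2G(\lambda)D_1$ and changes $W_1,W_2$. This matrix can be made arbitrarily close to $\Gamma=e_je_i^{\mathsf T}$. Nonsingular solutions persist under small changes, so it suffices to show $\delta(\Gamma,S)\ge2$.

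*Reduction to the subpattern.* Let $K_{11}$ be the block occupied by the subpattern, and take $W_l=\operatorname{diag}(W_l',I)$. The $11$ block of (2) is the equation for the subpattern. The off-diagonal blocks are
$$
\Pi\bigl(W_1'(I-K_{11}\Gamma_{11})^{-1}K_{12}\bigr)=Z_{12},\qquad
\Pi\bigl(K_{21}(I-\Gamma_{11}K_{11})^{-1}W_2'\bigr)=Z_{21}.
$$
These are linear in $K_{12}$ and $K_{21}$. They are invertible at $W_l'=I$, $K_{11}=0$, and hence generically. The last block gives $K_{22}$ explicitly. So for generic data each solution for the subpattern extends to a nonsingular solution for $S$.

We may therefore assume that $S$ is one of (a)–(d), and
$$
Q=K+\frac{Ke_je_i^{\mathsf T}K}{1-K_{ij}} .
$$

*Cases (a)–(c).* The map $K\mapsto Q$ is birational onto the irreducible quadric
$$
Q_{12}(1+Q_{21})=Q_{11}Q_{22}
$$
in the space $S_{\mathbb C}\oplus\mathbb Ce_1e_2^{\mathsf T}$. For small $t\ne0$, put
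$$
A_2=\begin{bmatrix}1&0\\t&1\end{bmatrix},\qquad A_3=\begin{bmatrix}1&0&0\\0&1&t\\t&0&1\end{bmatrix}.
$$
Take $(W_1,W_2)$ to be $(A_2,A_2)$, $(A_2,A_3)$ and $(A_3,A_3)$ in the three cases. The linear map $Q\mapsto\Pi(W_1QW_2)$ sends this space onto $S_{\mathbb C}$. Direct multiplication shows that its kernel is spanned, respectively, by
$$
\begin{bmatrix}-t&1\\0&-t\end{bmatrix},\qquad
\begin{bmatrix}t^2&1&-t\\0&-t&0\end{bmatrix},\qquad
\begin{bmatrix}0&1&0\\t^4&0&0\\0&0&-t^2\end{bmatrix}.
$$
On these matrices the quadratic part $Q_{12}Q_{21}-Q_{11}Q_{22}$ equals $-t^2$, $t^3$ and $t^4$. None is zero, so a generic fiber of the linear map meets the quadric transversally in two points.

*Case (d).* Take $W_1=W_2^{\mathsf T}=I+e_3(e_1+e_2)^{\mathsf T}$ and $Z=0$. Write $k_l=K_{ll}$ for $l=1,2$. Then
$$
W_1QW_2+e_3e_3^{\mathsf T}=B+\sum_{l=1}^2k_l(e_l+e_3)(e_l+e_3)^{\mathsf T},
$$
where $B$ has rank one, and $(B,k_1,k_2)$ serve as local coordinates for $K$. Equation (2) says
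$$
B_{ll}=B_{l3}=B_{3l}=-k_l,\qquad B_{33}=1-k_1-k_2 .
$$
Where $B_{33}\ne0$, the matrix $B$ is determined by its last row and column. The remaining conditions $B_{ll}B_{33}=B_{l3}B_{3l}$ become
$$
k_1(k_2-1)=0,\qquad k_2(k_1-1)=0 .
$$
This system has the nonsingular solutions $(0,0)$ and $(1,1)$. They correspond to
$$
K=0\qquad\text{and}\qquad K=\begin{bmatrix}1&0&-1\\0&1&-1\\-1&-1&2\end{bmatrix}.\qquad∎
$$

The next three lemmas show that an optimal controller for a cascade is rational, one set of rows at a time. The first constructs the innovations available to a set of actuators. A matrix $V\in\mathcal H_\infty$ is *co-inner* if $VV^*=I$ almost everywhere on the circle.

**Lemma 12.** *Suppose $P$ is regular and $K$ is admissible. Let $\mathcal Y$ be a nonempty set of sensors, and let $\mathcal U$ be a set of actuators that see only sensors in $\mathcal Y$. There exist $\Theta\in\mathcal H_\infty$ with $|\mathcal Y|$ rows, and $L,L'\in\mathcal H_2$ with $L(0)$ invertible, such that $V=\Theta T_3$ is co-inner and*
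$$
(I+GQ)_{\mathcal Y}=L\Theta\tilde M,\qquad Q_{\mathcal U}=L'\Theta\tilde M,\qquad L'=K_{\mathcal{UY}}L .
$$
*If $(I+GQ)_{\mathcal Y}$ vanishes outside the columns $\mathcal Y$, then $\Theta$ can be chosen rational.*

**Proof.** Factor $T_3=T_oT_i$, with $T_o^{\pm1}$ stable rational and $T_i$ co-inner. Consider
$$
\Xi=\begin{bmatrix}(X+NR)_{\mathcal Y}\\(Y+MR)_{\mathcal U}\end{bmatrix}T_o\in\mathcal H_2 .
$$
Its lower block is $K_{\mathcal{UY}}$ times its upper block, and the upper block has full row rank at $0$. So $\Xi$ has normal rank $|\mathcal Y|$. The Beurling–Lax theorem [19], applied to the shift-invariant subspace generated by its rows, gives
$$
\Xi=\begin{bmatrix}L\\L'\end{bmatrix}V_0,
$$
where $V_0$ is co-inner with $|\mathcal Y|$ rows. Put $\Theta=V_0T_o^{-1}$.

Under the last hypothesis, $\Xi$ has the same row space as the rational matrix $(\tilde M^{-1}T_o)_{\mathcal Y}$. The Smith form over stable rational functions [16] gives a stable rational basis $\Xi_0$ of this row space with a stable right inverse. We may then take $V_0$ to be the co-inner factor of $\Xi_0$, which is rational. ∎

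Given $V$, write $\hat f=[fV^*]_+$ for any response $f$ to $w$. Then $\hat F_{\mathcal Y}=L$ and $\hat U_{\mathcal U}=L'$. For $\xi\in\mathcal H_2$, the parameter $R'=R+\xi\Theta$ gives
$$
Q'=Q+M\xi\Theta\tilde M,\qquad T'=T+T_2\xi V . \tag{11}
$$
If $K$ is optimal and every real multiple of $\xi$ gives a structured controller, it follows that
$$
\langle\hat T,T_2\xi\rangle=0 . \tag{12}
$$

**Lemma 13.** *Suppose $P$ is regular of order $n$ and $K$ is optimal. Let $\mathcal Y$ be a nonempty set of sensors such that each actuator sees a subset or a superset of $\mathcal Y$. Let $\mathcal U$ be the actuators that see a subset, and $\mathcal U_0$ those that see a proper subset. If $K_{\mathcal U_0}$ has finite order $\nu$, then $K_{\mathcal U}$ has order at most $\nu+n+(d-1)|\mathcal Y|$.*

**Proof.** Take minimal realizations of $P$ and $K_{\mathcal U_0}$, with states $x$ and $q$. A *trajectory* is a solution for $t\ge0$ of
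$$
\begin{aligned}
x_{t+1}&=Ax_t+B_2u_t, & z_t&=C_1x_t+D_{12}u_t, & y_t&=C_2x_t,\\
q_{t+1}&=A_cq_t+B_cy_t, & (u_t)_{\mathcal U_0}&=C_cq_t+D_cy_t,
\end{aligned}
$$
with $x,u\in\ell_2$. It is *null* if $(x_0,q_0)=0$. It is *optimal* if its output $z$ is orthogonal to the output of every null trajectory.

For a null trajectory, $y=Gu$. Hence $\xi=\tilde Xu-\tilde Yy\in\mathcal H_2$ satisfies $u=M\xi$ and $z=T_2\xi$. In particular, a trajectory that is both null and optimal is zero.

Delaying a null trajectory gives another one, so the linear space of optimal trajectories is invariant under the left shift. An optimal trajectory is determined by its initial state. It follows that there are matrices $A_s,C_s$ such that $s=(x,q)$ obeys
$$
s_{t+1}=A_ss_t,\qquad(y_t,u_t)=C_ss_t \tag{13}
$$
along every optimal trajectory.

Now apply Lemma 12. Let each column of $\xi$ come from a null trajectory delayed by $d$ steps. We check that the controller $K'$ in (11) is structured. The second formula in (3) gives
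$$
K'-K=(I-K'G)M\xi L^{-1}I_{\mathcal Y},
$$
which is divisible by $\lambda^d$ and vanishes outside the columns $\mathcal Y$. The first formula shows that it vanishes in the rows $\mathcal U_0$, because $((I-KG)M\xi)_{\mathcal U_0}=0$. All remaining positions are links. So (12) holds for these $\xi$.

The closed-loop impulse response of $x$ is in $\ell_2$, since $U,F\in\mathcal H_2$ and $(C_2,A)$ is detectable. The closed-loop impulse responses satisfy the three plant equations above for $t\ge1$. So do their hatted versions, because $\hat f_t=\sum_{l\ge0}f_{t+l}V_l^{\mathsf T}$. Moreover $\hat U_{\mathcal U_0}=K_{\mathcal U_0}\hat F$. Let $q$ be the state of $K_{\mathcal U_0}$ driven by $\hat F$. From time $d$ on, each column of the hatted responses is then a trajectory, and (12) says that it is optimal.

By (13), the stacked matrix $[L;L']$ has a realization whose state consists of $s$ and $d-1$ past inputs. Its dimension is $n+\nu+(d-1)|\mathcal Y|$. Since $L(0)$ is invertible, $K_{\mathcal{UY}}=L'L^{-1}$ has a realization with the same state. ∎

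**Lemma 14.** *Suppose $(G,S)$ is a cascade whose $k$th block is QI, $P$ is regular, and $K$ is optimal. Let $\mathcal U$ be the actuators in groups $1,\dots,k$, and $\mathcal U_0$ those in groups $1,\dots,k-1$. If $K_{\mathcal U_0}$ is rational, so is $K_{\mathcal U}$.*

**Proof.** A controller is block lower triangular exactly when its $Q$ is. In that case the leading block submatrices of $K$ and $Q$ determine each other rationally, and so do their diagonal blocks. Thus $Q_{\mathcal U_0}$ is rational. By quadratic invariance, the rows of $Q$ in group $k$ vanish at all positions that are not links.

Let $\mathcal Y$ be the sensors in groups $1,\dots,k$. If it is empty there is nothing to prove. Otherwise Lemma 12 applies with $\Theta$ rational. Let $\mathcal L\xi$ list all entries of $M\xi\Theta\tilde M$ in the rows $\mathcal U_0$, together with the non-link entries in the rows of group $k$. After vectorization, $\mathcal L$ is a stable rational matrix.

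Suppose $\xi\in\lambda^d\mathcal H_2$ and $\mathcal L\xi=0$. Then $Q'$ in (11) is block lower triangular, its $k$th diagonal block respects $S_{kk}$, and its other diagonal blocks are unchanged. By (3), $K'-K$ is divisible by $\lambda^d$. So $K'$ is structured, and (12) holds.

Put $\bar R=[RT_3V^*]_+$. A Hankel operator with rational symbol maps into rational functions. Therefore
$$
\hat T=T_2\bar R+f_1,\qquad\hat U=M\bar R+f_2,
$$
with $f_1,f_2$ stable and rational. Since $Q_{\mathcal U}=\hat U_{\mathcal U}\Theta\tilde M$, the first paragraph shows that $\mathcal L\bar R$ is rational.

Separate the first $d$ coefficients of $\bar R$, and put $\mathcal L$ in Smith form. In vectorized notation this gives
$$
\bar R=f_3+\lambda^dB\omega ,
$$
where $f_3$ is stable rational, $\omega\in\mathcal H_2$, and $B$ is stable rational with a stable left inverse and $\ker\mathcal L=B\mathcal H_2$.

The matrix $(I\otimes T_2)B$ has full column rank on the circle. Write it as $A_iA_o$, with $A_i$ rational inner and $A_o^{\pm1}$ stable rational. Condition (12) becomes
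$$
A_o\omega=-\bigl[\lambda^{-d}A_i^*\bigl(f_1+(I\otimes T_2)f_3\bigr)\bigr]_+ .
$$
Hence $\omega$ is rational, and so are $\bar R$, $Q_{\mathcal U}$ and $K_{\mathcal U}$. ∎

**Proof of Theorem 10.**

*(i)⟹(ii).* A vertex on a cycle of $\mathcal D(S)$ lies on a cycle of length four. Indeed, in a longer cycle $v_0\to v_1\to\cdots$, the arc between $v_0$ and $v_3$ gives a shorter cycle through $v_0$, whichever way it points.

Suppose (ii) fails. Then for some $G_{ji}\ne0$ there is a walk $j\to r\to c\to i$, and some walk from $j$ to $i$ meets a cycle. We find an obstruction from Lemma 11. If $i\to j$, rows $(r,i)$ and columns $(j,c)$ form (a). So assume $j\to i$.

Suppose first that $i$ lies on a cycle $i\to b\to a\to b'\to i$. Then $b\notin\{j,c\}$. If $j\to a$, rows $(a,i)$ and columns $(j,b',b)$ form (b). If $a\to j$, then $a\ne r$, and rows $(r,i,a)$ with columns $(j,c,b)$ give
$$
\begin{bmatrix}*&0&?\\ *&*&0\\0&?&*\end{bmatrix}.
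$$
If $(r,b)$ is a link, the first two rows form (b). If $(a,c)$ is a link, rows $(i,r,a)$ and columns $(c,j)$ form the transpose of (b). If neither is a link, we have (c).

Transposing $G$ and $S$ preserves $\delta$ and reverses all arcs. Transposed obstructions therefore count as well, and the case where $j$ lies on a cycle follows from the previous one.

Suppose finally that neither $i$ nor $j$ lies on a cycle. There is a cycle $b\to a\to b'\to a'\to b$, with $a,a'$ actuators, that is reachable from $j$ and from which $i$ is reachable. Then $j\to a$ and $j\to a'$, since otherwise $j$ would lie on a cycle. Likewise $b\to i$ and $b'\to i$. Rows $(a,a',i)$ and columns $(b,b',j)$ form (d).

In every case $\delta\ge2$.

*(ii)⟹(iii).* List the strong components of $\mathcal D(S)$ in topological order. Make each component with more than one vertex a group. Merge each maximal run of single vertices into a group. Arcs between groups point forward, so $S$ has the required triangular form. In a merged group each actuator sees exactly the sensors that precede it, so that block is nested.

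Let $G_{ji}\ne0$, and suppose the group of $j$ precedes that of $i$. No two merged groups are adjacent. So some nontrivial component $\mathcal C$ lies between these two groups or equals one of them. Choose an arc $r\to c$ in $\mathcal C$ from an actuator to a sensor. If $j\in\mathcal C$, choose it with $j\to r$. If $i\in\mathcal C$, choose it with $c\to i$. Then $j\to r\to c\to i$ is a walk that meets a cycle, contradicting (ii). Thus $G$ is block lower triangular.

Within a nontrivial component there are infinitely many walks between any two vertices. By (ii) and (5), its block is QI.

*(iii)⟹(iv).* Go through the groups in order. For a QI group, apply Lemma 14. For a nested group, apply Lemma 13 to each nonempty set of sensors seen by one of its actuators, in increasing order. Rows without links are zero. At the end, all rows of $K$ are rational.

*(iv)⟹(v)* is Lemma 3, and *(v)⟹(i)* follows from Theorem 7. ∎

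**Corollary 15.** *Suppose $\mathcal D(S)$ is strongly connected. This holds, for example, when $S$ is block diagonal with at least two nonempty full blocks. Then optimal controllers have finite order for every regular plant if and only if $S$ is QI under $G$.*

**Proof.** There are infinitely many walks between any sensor and any actuator, so condition (ii) reduces to (5). ∎

## IV. Examples

### One pattern, three behaviors

Let
$$
S=\begin{bmatrix}*&0&0&0\\0&*&0&0\\ *&*&*&0\\ *&*&*&*\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}*&0&0&0\\0&*&0&0\\ *&*&*&*\\ *&*&*&*\end{bmatrix}.
$$
The pattern $S$ is not nested. By Theorem 10, $\delta(G,S)=1$ exactly when $G$ respects the pattern $\mathcal G$. There are three cases.

- If $G$ respects $\mathcal G$ and $G_{34}=0$, the problem is QI.
- If $G$ respects $\mathcal G$ and $G_{34}\ne0$, the parameters $Q$ form a nonconvex set by [1]. Every optimal controller still has finite order.
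- If $G$ has a nonzero entry outside $\mathcal G$, however small, Theorem 7 applies.

### Nested information and an independent loop

Suppose $S$ is nested, with $q$ distinct nonzero rows, and $d=1$. Lemma 13 bounds the order of every optimal controller by $qn$. This matches the state counts obtained for triangular continuous-time plants in [7], [8], but it needs no assumption on the pattern of $G$.

The property can be lost by adding a loop that does not interact with the others through $G$. Take pattern (c) of Lemma 11, and let $G$ be block diagonal with blocks of sizes two and one, with $G_{12}\ne0$. Each of the two subsystems has degree one. Together they have degree at least two, so coupling them through the cost and the noise alone can force infinite order.

### Identical controllers

Let $S$ consist of the multiples of the identity, so that every loop uses the same scalar controller $k$. This is not a sparsity pattern. With $s=1/k$, equation (2) prescribes the value of
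$$
\operatorname{tr}\bigl(W_2W_1(sI-G(\lambda))^{-1}\bigr).
$$
Hence $\delta$ is the degree of the minimal polynomial of $G(\lambda)$ at generic $\lambda$. Theorem 7 applies unless $G$ is a scalar transfer function times the identity.

## V. Conclusion

Quadratic invariance makes equation (2) linear in $Q$. For finite order, what matters is only that (2) generically has a single solution. For sparsity constraints with finite delays, this is necessary and sufficient for optimal controllers to have finite order for all regular plants, and it holds exactly for cascades of QI and nested blocks.

Three questions remain. For general subspaces, Theorem 6 assumes exponential stability, and we do not know whether this assumption can be dropped. Theorem 7 gives open sets of infinite-order problems near every plant, but its perturbations add states, so it does not describe almost every plant of a fixed order. Finally, we have not shown that the optimal controller of a nonconvex cascade can be computed efficiently.

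## References

[1] L. Lessard and S. Lall. Convexity of decentralized controller synthesis. arXiv:1305.5859, 2013.

[2] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 6(1), 1968.

[3] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control*, 17(1), 1972.

[4] P. Whittle and J. Rudge. The optimal linear solution of a symmetric team control problem. *J. Appl. Probab.*, 11(2), 1974.

[5] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 51(2), 2006.

[6] P. Shah and P. A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: a state-space solution for state-feedback. arXiv:1111.1498.

[7] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. arXiv:1303.3644.

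[8] T. Tanaka and P. A. Parrilo. Optimal output feedback architecture for triangular LQG problems. arXiv:1403.4330.

[9] A. Lamperski and J. C. Doyle. The $\mathcal H_2$ control problem for quadratically invariant systems with delays. arXiv:1312.7724.

[10] A. Mahajan and A. Nayyar. Sufficient statistics for linear control strategies in decentralized systems with partial history sharing. arXiv:1403.2739.

[11] H. S. Shin and S. Lall. Decentralized control via Gröbner bases and variable elimination. *IEEE Trans. Automat. Control*, 57(4), 2012.

[12] S. M. Webster. On the mapping problem for algebraic real hypersurfaces. *Invent. Math.*, 43, 1977.

[13] A. A. Gonchar. A local condition of single-valuedness of analytic functions. *Math. USSR Sbornik*, 18, 1972.

[14] R. Tyshkevich. Decomposition of graphical sequences and unigraphs. *Discrete Math.*, 220, 2000.

[15] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

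[16] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[17] R. Lazarsfeld. *Positivity in Algebraic Geometry I*. Springer, 2004.

[18] B. Ya. Levin. *Lectures on Entire Functions*. Amer. Math. Soc., 1996.

[19] M. Rosenblum and J. Rovnyak. *Hardy Classes and Operator Theory*. Oxford University Press, 1985.
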